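\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

\begin{document}

\title{Interpolation is \emph{minimax} in correlated factor regression models\\ -- the exact price of hidden factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\medskip

We determine how far the minimum norm interpolator is from the best possible predictor in correlated factor regression models (FRM). Factors and loadings are arbitrary, and the Gaussian feature noise is correlated across both samples and features. The \emph{price} of a predictor is its prediction risk divided by that of an oracle who sees the hidden factors. We prove that the interpolator has the smallest worst case price among \emph{all} predictors, exactly and in finite dimensions, and we compute this price. Let $1/\alpha$ be the effective rank of the feature noise divided by the sample size, and let the response have the second moments of an average feature. Up to a vanishing error, the minimax price is $1/(1-\alpha)$ when $1/\alpha\ge(3+\sqrt5)/2$, and an explicit larger function below this threshold. Thus no method improves on the risk of interpolation by more than $20\%$ at over-parametrization $5$, or by more than $10\%$ at over-parametrization $10$. We also bound the cost of a response that is unlike the features, and show that a price of $1+\alpha$ is unavoidable even with independent samples and known loadings. For a randomly oriented response, we prove a finite-sample version that holds for every covariance matrix.

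\bigskip\noindent{\bf Index Terms: Factor regression model; Interpolators; Ridge estimators; Minimax optimality; Correlations}.

\section{Introduction}

Predictors that fit noisy training data exactly can generalize well. Linear regression has been the main testing ground for this phenomenon, and both risk bounds \cite{BLLT,TB} and exact limiting formulas \cite{HMRT} are available. Factor regression is a particularly natural example. The response and the features are driven by common hidden factors, and the noise in the features regularizes the interpolator \cite{HMRT,BSW,KLS}.

Stojnic \cite{Stojnic} computed the limiting risks of the minimum norm interpolator and of the ridge estimator in a correlated Gaussian FRM whose three dimensions grow proportionally. In his examples, ridge tuning helps little once there are five features per sample, and hardly at all once there are ten. He took this as evidence that interpolation can compete with more elaborate methods. Risk formulas for two estimators cannot settle that question. One needs a comparison with every predictor, and a description of the models in which the comparison is favorable.

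This paper gives both. We compare predictors with an oracle who observes the factors and knows all covariances. With $m$ samples and feature noise of effective rank at least $r$, we prove that
\begin{equation}\label{eq:main}
\inf_{\text{predictors}}\ \sup_{\text{models}}\ \frac{\text{risk}}{\text{oracle risk}}
=\sup_{\text{models}}\ \frac{\text{interpolator risk}}{\text{oracle risk}}
=\Phi\Big(\frac mr\Big)+O\Big(\frac1r\Big),
\end{equation}
where
\begin{equation}\label{eq:Phi}
\Phi(\alpha)=\begin{cases}\dfrac1{1-\alpha},&0\le\alpha\le\dfrac{3-\sqrt5}2,\\[3mm]
\dfrac{(3-3\alpha+\alpha^2)^2}{4(1-\alpha)^2(2-\alpha)},&\dfrac{3-\sqrt5}2\le\alpha<1.\end{cases}
\end{equation}
The supremum runs over FRMs whose response has the second moments of an average feature. Nothing is assumed about the number of factors, their strengths or their dynamics. The factors may be too weak to detect, and there may be more of them than samples. Other responses are covered through one additional parameter.

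\section{Correlated FRM with arbitrary factors --- mathematical setup}

There are $m$ training samples $(X,\y)\in\mR^{m\times n}\times\mR^m$ and one testing sample $(\x_0,y_0)\in\mR^n\times\mR$. Put $p=m+1$. Stack the samples into $X_+\in\mR^{p\times n}$ and $\y_+\in\mR^p$ with the testing sample on top, and let $\iota=(1,0,\dots,0)^T\in\mR^p$. The model is
\begin{equation}\label{eq:model}
\y_+=Z\bar\beta+\mathbf e,\qquad X_+=ZL+\Psi^{1/2}G\Sigma_E^{1/2}.
\end{equation}
The factors $Z\in\mR^{p\times k}$ and loadings $L\in\mR^{k\times n}$ are deterministic and arbitrary, and so is $k$. The matrix $G\in\mR^{p\times n}$ has iid standard normal entries, $\bar\beta\sim\mathcal N(0,\Sigma_\beta)$, $\mathbf e\sim\mathcal N(0,\Sigma_e)$, and these three objects are independent. The matrices $\Psi\succeq0$ and $\Sigma_E\succeq0$, $\Sigma_E\neq0$, correlate the feature noise across samples and across features. We assume that
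\[
\Omega_X\triangleq\mE X_+X_+^T=ZLL^TZ^T+\tr(\Sigma_E)\Psi,\qquad
\Omega_y\triangleq\mE\y_+\y_+^T=Z\Sigma_\beta Z^T+\Sigma_e
\]
are positive definite. Throughout, $\|\cdot\|$ is the Euclidean or operator norm.

Our upper bounds hold for each $Z$. They can therefore be averaged over any random factors that are independent of $(G,\bar\beta,\mathbf e)$, including non-Gaussian and serially dependent ones. The model of \cite{Stojnic} has Gaussian factors with independent rows, $\Psi=I$, and a fixed $\bar\beta$. We average over $\bar\beta$, since a competitor tailored to one fixed $\bar\beta$ has nothing to learn. Section \ref{sec:num} shows that this makes no difference for ridge estimators in the uncorrelated example of \cite{Stojnic}.

\subsection{Predictors versus the factor oracle}

A predictor is any measurable function $f(X,\y,\x_0)$. Its prediction risk is
\[
R(f)\triangleq\mE\big(y_0-f(X,\y,\x_0)\big)^2 .
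\]
This is the total risk, with the testing noise included. In (\ref{eq:model}), $X_+$ is independent of the Gaussian vector $\y_+$. Hence every predictor, even one built from $Z$, $L$ and all the covariances, satisfies
\begin{equation}\label{eq:oracle}
R(f)\ \ge\ R_{or}\triangleq\operatorname{Var}(y_0\mid\y)=\frac1{\iota^T\Omega_y^{-1}\iota}.
\end{equation}
An oracle who knows $Z$, $\Sigma_\beta$ and $\Sigma_e$ attains $R_{or}$. We call $R(f)/R_{or}$ the \emph{price} of $f$.

\subsection{Key problem ingredients}

\subsubsection{Effective over-parametrization}

Let $r_E\triangleq\tr(\Sigma_E)/\|\Sigma_E\|$ be the effective rank of the feature noise, as in \cite{BLLT,BSW}. The effective over-parametrization ratio is $r_E/m$. For white noise it is $n/m$.

\subsubsection{Mismatch}

The \emph{mismatch} of a model is the condition number of $\Omega_X^{-1/2}\Omega_y\Omega_X^{-1/2}$. A model is \emph{matched} if its mismatch is $1$. This is the case when $\Sigma_\beta=LL^T/n$ and $\Sigma_e=\tr(\Sigma_E)\Psi/n$, that is, when the loadings and the noise of the response have the second moments of those of a randomly picked feature. It is the natural assumption when the series to be predicted is of the same kind as the series that predict it.

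For integers $1\le m<r<n$ and $\rho\ge1$, let $\mathcal F(r,\rho)$ consist of all models (\ref{eq:model}) with $r_E\ge r$ and mismatch at most $\rho$. Our objective is the following.
\begin{equation}\label{eq:goal}
\textbf{Minimax goal:}\qquad\text{find}\quad V(r,\rho)\triangleq\inf_f\sup_{\mathcal F(r,\rho)}\frac{R(f)}{R_{or}}\quad\text{and a predictor that attains it.}
\end{equation}

\subsubsection{Linear estimators}

In the notation of \cite{Stojnic}, the minimum norm interpolator (GLS) and the ridge estimator are
\[
\beta_{gls}=X^T(XX^T)^{-1}\y,\qquad \beta_{rr}(\lambda)=X^T(XX^T+m\lambda I)^{-1}\y .
\]
We write $R_{gls}$ and $R_{rr}(\lambda)$ for the risks of $\x_0^T\beta_{gls}$ and $\x_0^T\beta_{rr}(\lambda)$.

If $r_E\ge p$, then $X_+$ has rank $p$ almost surely. To see this, change the rows invertibly so that $\Psi=\diag(0,I)$. The noiseless rows are linearly independent because $\Omega_X\succ0$. Each later row is an independent nondegenerate Gaussian vector on an affine space of dimension at least $p$, so it avoids the span of the earlier rows.

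\subsection{Related literature and contributions}

Risk bounds for interpolation in the FRM were proved in \cite{BSW,BBSW}, and exact limits in \cite{HMRT,Stojnic}. Applications to forecasting are studied in \cite{CHP}. Kobak, Lomond and Sanchez \cite{KLS} showed that infinitely many noise features act as a ridge penalty, which anticipates the value $\Phi(0)=1$. Zhou, Simon, Vardi and Srebro \cite{ZSVS} compare interpolation with tuned ridge through a spectrum-dependent coefficient. Recent optimality results \cite{LMS,LGH,SKD} work within the class of spectral filters, and \cite{ME} obtains minimax rates up to constants under covariate measurement error. To our knowledge, the exact worst case distance between interpolation and the best of all predictors has not been determined for the FRM.

Several of our ingredients are known. The interpolator's prediction equals a least squares prediction on the transposed data, an identity studied for panels by Shen, Ding, Sekhon and Yu \cite{SDSY}. For iid centered Gaussian columns, least squares inflates the risk by the classical factor $(n-1)/(n-m-1)$ \cite{Stein,BF}; see \cite{RMB} for its array processing form. Least squares is minimax in that setting \cite{Stein,Mourtada}, and our proof of Theorem \ref{thm:minimax} is an invariance argument of Hunt--Stein type. Deterministic equivalents for noncentered matrices go back to \cite{DS,HLN}. We prove the version that we need, because it must be uniform over all models. The cost of projecting with a wrong covariance is due to Cleveland \cite{Cleveland}; see also the angle inequality in \cite{BH}.

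The columns of $X_+$ are neither centered, nor identically distributed, nor independent, so the classical factor does not apply. In fact it fails in general, as the second branch of (\ref{eq:Phi}) shows. The main new step is a matrix inequality between $\mE(X_+X_+^T)^{-2}$ and $\mE(X_+X_+^T)^{-1}$, after normalization, which holds for every model and is tight (Lemma \ref{lem:key}). Theorems \ref{thm:minimax} and \ref{thm:value} then give (\ref{eq:main}). Corollaries \ref{cor:mis} and \ref{cor:ridge} treat mismatch and ridge. Theorem \ref{thm:iid} is a lower bound for independent samples. Theorem \ref{thm:haar} removes the effective rank condition for a randomly oriented response.

\section{Precise minimax analysis}

\subsection{Minimaxity of the GLS interpolator}

Regress the testing row on the training rows, and set
\begin{equation}\label{eq:transp}
b=(XX^T)^{-1}X\x_0,\qquad \z=\x_0-X^Tb,\qquad \eta=y_0-b^T\y .
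\end{equation}
Since $\x_0^T\beta_{gls}=b^T\y$, the interpolator's error is $\eta=\hat a^T\y_+$, where $\hat a=(1,-b^T)^T$. The vector $\hat a$ minimizes $\|X_+^Ta\|^2$ subject to $\iota^Ta=1$. Therefore
\begin{equation}\label{eq:ahat}
\hat a=\frac{(X_+X_+^T)^{-1}\iota}{\iota^T(X_+X_+^T)^{-1}\iota},\qquad
\frac{R_{gls}}{R_{or}}=\mE\,\ell(\Omega_y),\qquad\text{where}\quad
\ell(\Omega)\triangleq(\hat a^T\Omega\hat a)(\iota^T\Omega^{-1}\iota)\ge1 .
\end{equation}

\begin{theorem}[Exact minimaxity]\label{thm:minimax}
For all $1\le m<r<n$ and $\rho\ge1$, we have $V(r,\rho)=\sup_{\mathcal F(r,\rho)}R_{gls}/R_{or}$.
\end{theorem}

\begin{proof}
Fix a predictor $f$ and a model in $\mathcal F(r,\rho)$. For a sign $\epsilon$, an orthogonal $n\times n$ matrix $O$ and $\gamma\in\mR^m$, transform the data into
\[
X_+'=AX_+O,\qquad \y_+'=A\y_+,\qquad A=\begin{bmatrix}\epsilon&\gamma^T\\0&I\end{bmatrix}.
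\]
These data follow (\ref{eq:model}) with parameters $AZ$, $LO$, $A\Psi A^T$, $O^T\Sigma_EO$, $\Sigma_\beta$ and $A\Sigma_eA^T$. The effective rank, the mismatch and $R_{or}$ are unchanged. It suffices to show that the supremum of $R(f)$ over the transformed models is at least $R_{gls}=\mE\eta^2$.

Draw $\epsilon$ uniformly, $O$ from the Haar measure and $\gamma\sim\mathcal N(0,\nu^2I)$, independently of each other and of the data. The quantities in (\ref{eq:transp}) become
\[
b'=\epsilon b+\gamma,\qquad \z'=\epsilon O^T\z,\qquad \eta'=\epsilon\eta .
\]
Put $D=(XO,\y,\z')$. The observations are a function of $(D,b')$, so the error of $f$ has the form $\eta'-\varphi(D,b')$.

Let $J$ be the reflection of $\mR^n$ that fixes the row space of $X$ and negates its orthogonal complement. Given the original data, $(-\epsilon,JO)$ has the same law as $(\epsilon,O)$. This substitution fixes $D$ and negates $\eta'$. Hence $(D,\eta')$ and $(D,-\eta')$ have the same law. Also, the total variation distance between $(D,\eta',b')$ and $(D,\eta',\gamma)$ is at most $\mE\min\{1,\|b\|/\nu\}$.

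For $h>0$, let $\omega(\eta,\varphi)=\mathbf 1\{|\eta|\le h\}\min\{(\eta-\varphi)^2,2h^2\}$. Then
\[
\omega(\eta,\varphi)+\omega(-\eta,\varphi)\ge2\eta^2\mathbf 1\{|\eta|\le h\}.
\]
Indeed, for $|\eta|\le h$ the left side either equals $2\eta^2+2\varphi^2$ or is at least $2h^2$. Since $\gamma$ is independent of $(D,\eta')$, the average risk of $f$ over the transformed models is at least
\[
\mE\,\omega\big(\eta',\varphi(D,b')\big)\ge\mE\,\eta^2\mathbf 1\{|\eta|\le h\}-2h^2\,\mE\min\{1,\|b\|/\nu\}.
\]
Let $\nu\to\infty$ and then $h\to\infty$.
\end{proof}

\subsection{Worst case price of the GLS interpolator}

In a matched model $\ell(\Omega_y)=\ell(\Omega_X)$, so we must maximize $\mE\,\ell(\Omega_X)$. We do this in four steps. Within these steps we write $r$ for $r_E$. We fix $\alpha_0<1$, assume $p\le\alpha_0r$, and take $r$ larger than a constant that depends only on $\alpha_0$. Constants in $O(\cdot)$ depend only on $\alpha_0$, and matrix errors are in operator norm.

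\step{1) Normalizing the model:}
Let $W=\Omega_X^{-1/2}X_+$, $K=WW^T$ and $v=\Omega_X^{-1/2}\iota/\|\Omega_X^{-1/2}\iota\|$. By (\ref{eq:ahat}),
\begin{equation}\label{eq:ell}
\ell(\Omega_X)=\frac{v^TK^{-2}v}{(v^TK^{-1}v)^2}.
\end{equation}
Put $M=\Omega_X^{-1/2}ZL$, $\Theta=\tr(\Sigma_E)\Omega_X^{-1/2}\Psi\Omega_X^{-1/2}$ and $\Sigma=\Sigma_E/\|\Sigma_E\|$. In law,
\begin{equation}\label{eq:W}
W=M+r^{-1/2}\Theta^{1/2}G\Sigma^{1/2},\qquad MM^T+\Theta=I,\qquad 0\preceq\Sigma\preceq I,\qquad\tr\Sigma=r .
\end{equation}
This matrix is well conditioned, however strong or weak the factors are.

\begin{lemma}[Moments]\label{lem:mom}
For each $q\ge1$ there is $C=C(q,\alpha_0)$ such that $\mE\|K\|^q+\mE\|K^{-1}\|^q\le C$ whenever $r\ge C$.
\end{lemma}

\begin{proof}
We have $\mE\|G\Sigma^{1/2}\|\le\sqrt p+\sqrt r$ \cite[Proposition 10.1]{HMT}. Gaussian concentration then gives $\mP(\|W\|>3+x)\le e^{-rx^2/2}$ for $x\ge0$, which bounds $\mE\|K\|^q$.

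Let $a$ be a unit vector and $\theta=a^T\Theta a$. Then $W^Ta\sim\mathcal N(M^Ta,\theta\Sigma/r)$ and $\|M^Ta\|^2=1-\theta$. Let $\sigma_j$ be the eigenvalues of $\Sigma$, and let $\mu_j$ be the coordinates of $M^Ta$ in its eigenbasis. For $x>0$, concavity of the logarithm gives
\[
-\frac2r\log\mE e^{-\frac{rx}2\|W^Ta\|^2}
=\sum_j\Big(\frac{\log(1+x\theta\sigma_j)}r+\frac{x\mu_j^2}{1+x\theta\sigma_j}\Big)
\ge\log(1+x\theta)+\frac{x(1-\theta)}{1+x\theta}\ge\log(1+x).
\]
With $x=\varepsilon^{-2}$, Markov's inequality yields $\mP(\|W^Ta\|\le\varepsilon)\le(\sqrt e\,\varepsilon)^r$.

Let $\nu=(1-\alpha_0)/2$ and $\varepsilon^\nu\le1/10$. Take an $\varepsilon^{1+\nu}$-net of the unit sphere of $\mR^p$ with at most $(3\varepsilon^{-1-\nu})^p$ points. If $\|K^{-1}\|\ge\varepsilon^{-2}$ and $\|W\|\le\varepsilon^{-\nu}$, then $\|W^Ta\|\le2\varepsilon$ at some point of the net. Since $6\sqrt e<10$ and $r-p-\nu p\ge\nu r$,
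\[
\mP(\|K^{-1}\|\ge\varepsilon^{-2})\le(10\varepsilon^\nu)^r+e^{-r(\varepsilon^{-\nu}-3)^2/2}.
\]
The right side is nonincreasing in $r$, and it gives a finite $q$-th moment once $\nu r>2q$.
\end{proof}

\step{2) Determining the deterministic equivalents:}
Let $Y=K^{-1}W$, and let $P=I-W^TY$ be the projector onto the null space of $W$. Define
\[
\cL=\begin{bmatrix}0&W\\W^T&-I\end{bmatrix},\qquad
\cG=\cL^{-1}=\begin{bmatrix}K^{-1}&Y\\Y^T&-P\end{bmatrix},\qquad
\mathcal J=\diag(I_p,0),\qquad \cH=\cG\mathcal J\cG .
\]
The diagonal blocks of $\cH$ are $K^{-2}$ and $Y^TY$, and $\|\cG\|\le2+2\|K^{-1}\|$. Set
\begin{equation}\label{eq:four}
s=\frac{\mE\tr(\Sigma P)}r,\qquad \delta=\frac{\mE\tr(\Theta K^{-1})}r,\qquad
\tau=\frac{\mE\tr(\Sigma Y^TY)}r,\qquad c=\frac{\mE\tr(\Theta K^{-2})}r .
\end{equation}
The projector $I-P$ has rank $p$, and $YY^T=K^{-1}$. Since $0\preceq\Sigma\preceq I$, this gives
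\begin{equation}\label{eq:easy}
1-\frac pr\le s\le1,\qquad \tau\le\frac{\mE\tr K^{-1}}r .
\end{equation}
All four numbers in (\ref{eq:four}) are thus nonnegative and $O(1)$.

Write $\cL=\cL_0+\mathcal E$ with $\cL_0=\mE\cL$. For a fixed symmetric block matrix $A$,
\begin{equation}\label{eq:S}
\cS(A)\triangleq\mE[\mathcal EA\mathcal E]=\frac1r\begin{bmatrix}\tr(\Sigma A_{22})\Theta&\Theta A_{12}\Sigma\\ \Sigma A_{21}\Theta&\tr(\Theta A_{11})\Sigma\end{bmatrix}.
\end{equation}
We have $d\cG=-\cG\,d\mathcal E\,\cG$ and $d\cH=-\cG\,d\mathcal E\,\cH-\cH\,d\mathcal E\,\cG$. Gaussian integration by parts in $\cL\cG=I$ and $\cL\cH=\mathcal J\cG$ gives
\begin{equation}\label{eq:stein}
\mE\big[(\cL_0-\cS(\cG))\cG\big]=I,\qquad
\mE\big[(\cL_0-\cS(\cG))\cH\big]=\mE\big[(\mathcal J+\cS(\cH))\cG\big].
\end{equation}
Let $D$ be deterministic and symmetric, and let $F$ be $\tr(D\cG)$ or $\tr(D\cH)$. The gradient of $F$ with respect to $G$ has norm at most $4r^{-1/2}\|D\|_F(1+\|\cG\|)^3$. The Gaussian Poincar\'e inequality in $L^4$ states that $\mE|F-\mE F|^4\le C\,\mE\|\nabla F\|^4$ with an absolute constant \cite{Pisier}. Together with Lemma \ref{lem:mom}, it gives
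\begin{equation}\label{eq:conc}
\|F-\mE F\|_{L^4}=O\big(\|D\|_F/\sqrt r\big).
\end{equation}
To justify (\ref{eq:stein}) and (\ref{eq:conc}), first replace the zero block of $\cL$ by $\varepsilon I$. Then $\cG$ is smooth and bounded, and it still satisfies $\|\cG\|\le2+2\|K^{-1}\|$. Both statements pass to the limit $\varepsilon\downarrow0$ by dominated convergence.

The matrices $\diag(\Theta,0)/r$ and $\diag(0,\Sigma)/r$ have Frobenius norm at most $r^{-1/2}$. By (\ref{eq:S}) and (\ref{eq:conc}), the operator norms of
\[
\cS(\cG)-\diag(-s\Theta,\delta\Sigma)\qquad\text{and}\qquad\cS(\cH)-\diag(\tau\Theta,c\Sigma)
\]
are therefore $O(1/r)$ in $L^2$. Put
\begin{equation}\label{eq:defs}
t=1+\delta,\quad \mu=\min\{s,1/t\},\quad Q=(I+\delta\Sigma)^{-1},\quad N=MQM^T+s\Theta,\quad T=N^{-1}.
\end{equation}
By (\ref{eq:W}), $\mu I\preceq N\preceq I$. Hence
\[
\Gamma\triangleq\begin{bmatrix}s\Theta&M\\M^T&-Q^{-1}\end{bmatrix}^{-1}
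=\begin{bmatrix}T&TMQ\\QM^TT&QM^TTMQ-Q\end{bmatrix}=O(1).
\]
By Cauchy--Schwarz and Lemma \ref{lem:mom}, the two identities in (\ref{eq:stein}) become
\begin{equation}\label{eq:full}
\mE\cG=\Gamma+O(1/r),\qquad \mE\cH=\Gamma\diag(I+\tau\Theta,\,c\Sigma)\,\Gamma+O(1/r).
\end{equation}
The next lemma records what we need from this.

\begin{lemma}[Deterministic equivalents]\label{lem:de}
Let $B=I+\tau\Theta+cM\Sigma Q^2M^T$. Then
\[
\mE K^{-1}=T+O(1/r),\qquad \mE K^{-2}=TBT+O(1/r),\qquad
\mE\,\ell(\Omega_X)=\frac{v^TTBTv}{(v^TTv)^2}+O(1/r).
\]
\end{lemma}

\begin{proof}
The first two claims are the top left blocks of (\ref{eq:full}). For the third, let $F_j=v^TK^{-j}v$ and $\bar F_1=\mE F_1$. Jensen's inequality gives $\bar F_1\ge1$. We have the identity
\[
\frac{F_2}{F_1^2}=\frac{F_2}{\bar F_1^2}-\frac{2F_2(F_1-\bar F_1)}{\bar F_1^3}+\frac{F_2(F_1-\bar F_1)^2(2F_1+\bar F_1)}{F_1^2\bar F_1^3}.
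\]
By (\ref{eq:conc}), $F_1$ and $F_2$ fluctuate by $O(r^{-1/2})$ in $L^4$. The mean of the second term is a multiple of their covariance, so it is $O(1/r)$. The mean of the third term is $O(1/r)$ by Cauchy--Schwarz, $1/F_1\le\|K\|$ and Lemma \ref{lem:mom}. Now use (\ref{eq:ell}).
\end{proof}

\step{3) Maximizing over all models:}
We first constrain the scalars in (\ref{eq:four}). From (\ref{eq:W}) and (\ref{eq:defs}),
\[
s\Theta\preceq N,\qquad I-(1-ts)\Theta\preceq tN .
\]
Take the trace of each inequality against $T$, and use $\tr(\Theta T)/r=\delta+O(1/r)$ and (\ref{eq:easy}). It follows that, for $\alpha=(m+C_1)/r$ with a large enough $C_1=C_1(\alpha_0)$, the following hold without error terms:
\begin{equation}\label{eq:cons}
1-\alpha\le s\le1,\qquad s\delta\le\alpha,\qquad \tau\le\alpha t+(1-ts)\delta .
\end{equation}
For large $r$ we have $\alpha\le(1+\alpha_0)/2$. Define
\begin{equation}\label{eq:g}
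w=\frac1{1-\alpha},\qquad \zeta=\min\Big\{w,\,1+\frac1w\Big\},\qquad g(u)=(w+\zeta)u-\zeta u^2 .
\end{equation}
The two entries of the minimum cross when $w$ is the golden ratio, that is, at $\alpha=(3-\sqrt5)/2$. In both cases
\begin{equation}\label{eq:gmax}
\max_u g(u)=\frac{(w+\zeta)^2}{4\zeta}=\Phi(\alpha).
\end{equation}
By (\ref{eq:cons}), $\delta\le\alpha w=w-1$. Hence $t\le w$ and $\mu\ge1/w$. Put $\bar c=w\delta/\mu$ and
\[
\bar B=I+\tau\Theta+\bar cM\Sigma Q^2M^T=M(I+\bar c\,\Sigma Q^2)M^T+(1+\tau)\Theta .
\]
We bound the two summands of $\bar B$ with the same quadratic $g$. Each uses one entry of the minimum in (\ref{eq:g}).

\emph{The factor part.} Let $\sigma$ be an eigenvalue of $\Sigma$, let $q=1/(1+\delta\sigma)$, and let $u=q/\mu\in[1,w]$. Since $\delta\sigma q=1-q$ and $w\mu\ge1$,
\[
\bar c\,\sigma q^2=wu(1-\mu u)\le u(w-u).
\]
Moreover, $g(u)-1-u(w-u)=(u-1)(1+u-\zeta u)\ge0$, because $\zeta\le1+1/w\le1+1/u$. Therefore
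\begin{equation}\label{eq:partA}
I+\bar c\,\Sigma Q^2\preceq g(Q/\mu).
\end{equation}

\emph{The noise part.} Let $d=s-(1-\alpha)\ge0$, so that $ws=1+wd$. By (\ref{eq:cons}), $ts=s+s\delta\le1+\alpha$, and so $w(2-ts)\ge1$. The last inequality in (\ref{eq:cons}) now gives
\[
1+\tau\le t(1+\alpha-s\delta)=t(2-ts+d)\le t(2-ts)(1+wd)=w\,ts\,(2-ts).
\]
If $ts\le1$, then $\mu=s$ and the right side is at most $w=g(s/\mu)$. If $ts>1$, then $u=s/\mu=ts>1$, and $\zeta\le w$ gives $wu(2-u)=wu-wu(u-1)\le g(u)$. In both cases,
\begin{equation}\label{eq:partB}
1+\tau\le g(s/\mu).
\end{equation}

\emph{Combining the parts.} Let $U=[M\ \ \Theta^{1/2}]$ and $\Lambda=\diag(Q,sI)$. Then $UU^T=I$ and $N=U\Lambda U^T$. Since $U^TU\preceq I$, we have $N^2\preceq U\Lambda^2U^T$. By (\ref{eq:partA}) and (\ref{eq:partB}),
\[
\bar B\preceq Ug(\Lambda/\mu)U^T\preceq g(N/\mu).
\]
Multiplying by $T$ on both sides and using $T\preceq I/\mu$, we obtain
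\begin{equation}\label{eq:TBT}
T\bar BT\preceq\frac{w+\zeta}\mu T-\frac\zeta{\mu^2}I\preceq\frac w\mu T .
\end{equation}

\emph{Comparing $c$ with $\bar c$.} Let $\chi=\tr(\Theta TM\Sigma Q^2M^TT)/r$. Since $\Sigma Q\preceq I/t$, we have $M\Sigma Q^2M^T\preceq N/t$. Thus
\[
\chi\le\delta/t+O(1/r)\le\alpha+O(1/r),
\]
which is bounded away from $1$. By (\ref{eq:four}), Lemma \ref{lem:de} and the last bound in (\ref{eq:TBT}),
\[
c=\frac{\tr(\Theta T\bar BT)}r+(c-\bar c)\chi+O(1/r)\le\bar c+(c-\bar c)\chi+O(1/r).
\]
Hence $c\le\bar c+O(1/r)$, and $B\preceq\bar B+O(1/r)I$. We have proved the following.

\begin{lemma}[Key inequality]\label{lem:key}
Every matrix of the form (\ref{eq:W}) satisfies
\[
\mE K^{-2}\preceq\frac{w+\zeta}\mu\,\mE K^{-1}-\frac\zeta{\mu^2}I+O(1/r)I .
\]
Moreover, $\mE\,\ell(\Omega_X)\le\Phi(m/r)+O(1/r)$.
\end{lemma}

\begin{proof}
The first claim follows from (\ref{eq:TBT}), $B\preceq\bar B+O(1/r)I$ and Lemma \ref{lem:de}. The same three facts give $\mE\,\ell(\Omega_X)\le g(u)+O(1/r)$ with $u=1/(\mu\,v^TTv)$. Now apply (\ref{eq:gmax}), and note that $\Phi$ is locally Lipschitz on $[0,1)$.
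\end{proof}

\step{4) Checking that the bound is attained:}
Let $r<n$ be an integer, and now put $\alpha=m/r$ and $w=1/(1-\alpha)$. Write $e_j$ for standard basis vectors. Take $\Sigma=\diag(I_r,0)$ and $\Theta=\diag(0,0,I_{p-2})$. Let the first two rows of $M$ be $e_1^T$ and $e_{r+1}^T$, and let its other rows vanish. So one factor loads on a noisy feature and the other on a noiseless one.

The second row of $W$ is $e_{r+1}^T$. The other $m$ rows lie in the range of $\Sigma$. Hence $s=1-\alpha$ and $\tau=(\mE\tr K^{-1}-1)/r$, and $T=\diag(1+\delta,1,w,\dots,w)$. Lemma \ref{lem:de} gives in turn, with errors $O(1/r)$,
\[
\delta=\alpha w=w-1,\qquad \tau=\alpha w,\qquad c=\alpha w^2(1+\tau)=\alpha w^3,\qquad B=\diag(w,1,w,\dots,w).
\]
For $x\in[0,1]$, take $v=\sqrt x\,e_1+\sqrt{1-x}\,e_2$. The number $u=w/(1-x+xw)$ ranges over $[1,w]$, and
\begin{equation}\label{eq:ex}
\mE\,\ell(\Omega_X)=\frac{1-x+xw^3}{(1-x+xw)^2}+O(1/r)
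=\Big(w+1+\frac1w\Big)u-\Big(1+\frac1w\Big)u^2+O(1/r).
\end{equation}
If $w\le1+1/w$, choose $u=1$, which gives $w=\Phi(\alpha)$. Otherwise the quadratic in (\ref{eq:ex}) is $g$. Its maximizer $(w+\zeta)/(2\zeta)$ lies in $[1,w]$, so we again obtain $\Phi(\alpha)$.

This example is a matched FRM with two factors. Choose an orthogonal $A$ with $Av=\iota$ and put $X_+=AW$. Let $Z$ consist of the first two columns of $A$, and let $L$ consist of the first two rows of $M$. With $\Sigma_E=\Sigma$, $\Sigma_\beta=I_2$ and $\Sigma_e=r\Psi=A\Theta A^T$, we get $\Omega_X=\Omega_y=I$.

The four steps give the main result.

\begin{theorem}[The minimax price]\label{thm:value}
For each $\alpha_0<1$ there is a constant $C$ with the following properties.
\begin{enumerate}
\item[(i)] Every model (\ref{eq:model}) with $r_E\ge C$ and $m+1\le\alpha_0r_E$ satisfies
\begin{equation}\label{eq:upper}
\mE\,\ell(\Omega_X)\le\bar\Phi\triangleq\Phi(m/r_E)+C/r_E .
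\end{equation}
If the model is matched, then $R_{gls}\le\bar\Phi R_{or}\le\bar\Phi R(f)$ for every predictor $f$.
\item[(ii)] If $C\le r<n$ and $m+1\le\alpha_0r$, then $|V(r,1)-\Phi(m/r)|\le C/r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma \ref{lem:key} together with (\ref{eq:oracle}) and (\ref{eq:ahat}). The function $\Phi$ is increasing. On its second branch, this is because $(w+\zeta)^2/\zeta$ increases in $w$ and decreases in $\zeta\le w$, while $\zeta=1+1/w$ decreases. So (i) gives the upper bound in (ii). The lower bound follows from Step 4 and Theorem \ref{thm:minimax}.
\end{proof}

Part (i) compares the interpolator with every predictor in each individual matched model. It is not only a statement about the worst case.

\subsection{Mismatched responses and the ridge estimator}

The bound (\ref{eq:upper}) involves only the features, so it can be transferred to any response. Define
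\[
H_\rho(x)=\frac{\big((\rho+1)\sqrt x+(\rho-1)\sqrt{x-1}\big)^2}{4\rho},\qquad x\ge1 .
\]

\begin{corollary}[Arbitrary responses]\label{cor:mis}
Under the conditions of (\ref{eq:upper}), a model with mismatch at most $\rho$ satisfies $R_{gls}\le H_\rho(\bar\Phi)R_{or}$. Also, $V(r,\rho)\ge(1+\rho)^2/(4\rho)$ for all $m<r<n$. Consequently,
\[
V(r,\rho)\longrightarrow\frac{(1+\rho)^2}{4\rho}\qquad\text{as }r/m\to\infty .
\]
\end{corollary}

\begin{proof}
Let $h=\frac12\log\rho$. Rescaling $\Omega_y$ does not change $\ell(\Omega_y)$, so we may assume that $A=\Omega_X^{-1/2}\Omega_y\Omega_X^{-1/2}$ has spectrum in $[e^{-h},e^h]$. Put $a_1=\nu\,\Omega_X^{1/2}\hat a$ and $a_2=\nu^{-1}\Omega_X^{-1/2}\iota$, with $\nu>0$ chosen so that $\|a_1\|=\|a_2\|$. Write $\ell(\Omega_X)=\cosh^2\theta$ with $\theta\ge0$.

Then $a_1^Ta_2=1$ and $\|a_1\|^2=\cosh\theta$. So the vectors $a_\pm=(a_1\pm a_2)/2$ satisfy
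\[
\|a_+\|^2+\|a_-\|^2=\cosh\theta,\qquad 2\|a_+\|\|a_-\|=\sinh\theta .
\]
With $A_\pm=(A\pm A^{-1})/2$, we have $\|A_+\|\le\cosh h$ and $\|A_-\|\le\sinh h$. Therefore
\[
\sqrt{\ell(\Omega_y)}\le\frac{a_1^TAa_1+a_2^TA^{-1}a_2}2
=a_+^TA_+a_++a_-^TA_+a_-+2a_+^TA_-a_-\le\cosh(\theta+h).
\]
This says that $\ell(\Omega_y)\le H_\rho(\ell(\Omega_X))$. The function $H_\rho$ is increasing. It is concave, since it is an affine function plus a nonnegative multiple of $\sqrt{x(x-1)}$. Jensen's inequality and (\ref{eq:upper}) prove the upper bound.

For the lower bound, take $\Psi=0$, $\Sigma_E=I$, and $ZL$ with orthonormal rows. Then $\Omega_X=I$ and $\hat a=\iota$. Choose $\Omega_y=I+(\rho-1)uu^T$ with $u=(\iota+e_2)/\sqrt2$. This gives $\ell(\Omega_y)=(1+\rho)^2/(4\rho)$, and Theorem \ref{thm:minimax} applies. Finally, $H_\rho(\bar\Phi)\to H_\rho(1)=(1+\rho)^2/(4\rho)$ as $r/m\to\infty$.
\end{proof}

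When the response is noisier than the features, a ridge penalty removes the mismatch.

\begin{corollary}[Ridge estimator]\label{cor:ridge}
Assume the conditions of (\ref{eq:upper}), and let $\lambda\ge0$. Let $\rho_\lambda$ be the mismatch computed with $\Omega_X+m\lambda I$ in place of $\Omega_X$. Then $R_{rr}(\lambda)\le H_{\rho_\lambda}(\bar\Phi)R_{or}$.

In particular, suppose that $\Psi=I$, $\Sigma_e=\sigma^2I$, $\Sigma_\beta=\nu LL^T$ with $\nu>0$, and $\sigma^2\ge\nu\tr\Sigma_E$. Then $\lambda=(\sigma^2/\nu-\tr\Sigma_E)/m$ gives $R_{rr}(\lambda)\le\bar\Phi R_{or}$ for every $Z$.
\end{corollary}

\begin{proof}
The ridge prediction is the interpolator's prediction for the feature matrix $[X_+\ \ \sqrt{m\lambda}\,I_p]$. This matrix follows (\ref{eq:model}) with $p$ more factors and $p$ more noiseless features. It has the same $r_E$, and its second moment matrix is $\Omega_X+m\lambda I$. Apply Corollary \ref{cor:mis}. For the stated $\lambda$ we have $\Omega_y=\nu(\Omega_X+m\lambda I)$, and $H_1(x)=x$.
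\end{proof}

\subsection{Price of hidden factors for independent samples}

The proof of Theorem \ref{thm:minimax} uses strong dependence between the testing and training samples. We now show that, to first order in $\alpha$, the same price must be paid in the uncorrelated Gaussian FRM, even when the loadings are known.

\begin{theorem}[Independent samples]\label{thm:iid}
Let $3\le m\le n$ and $k=m-2$. Let $Z$ have iid standard normal entries. Take $L=\sqrt{c_L}\,[I_k\ \ 0]$ and $\Sigma_\beta=(c_L/n)I$, and let $\Psi$, $\Sigma_E$ and $\Sigma_e$ be identity matrices. This model is matched for every $Z$, and
\[
\liminf_{c_L\to\infty}\ \inf_f\ \frac{\mE_ZR(f)}{\mE_ZR_{or}}\ge1+\frac{m-4}n .
\]
\end{theorem}

\begin{proof}
Matching is the identity $\Omega_X=n\Omega_y$. Let $\tilde Z=\mE[Z\mid X_+]$. It equals $\sqrt{c_L/(1+c_L)}$ times a standard Gaussian matrix. The difference $Z-\tilde Z$ is independent of $X_+$, with iid entries of variance $1/(1+c_L)$. Thus, given $(X_+,\bar\beta)$,
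\[
\xi\triangleq\y_+-\tilde Z\bar\beta\sim\mathcal N(0,\omega I),\qquad \omega=1+\frac{\|\bar\beta\|^2}{1+c_L}.
\]

We condition on $X_+$ and use the van Trees argument \cite{GL}. Write $\iota=a+\tilde Zd$ with $\tilde Z^Ta=0$. Let $\pi$ be the conditional density of $(\bar\beta,\y_+)$, and let $\partial=\partial_{y_0}+d^T\nabla_{\bar\beta}$. Since $\partial(y_0-f)=1$, integration by parts and Cauchy--Schwarz give
\[
\mE[(y_0-f)^2\mid X_+]\ge\frac1{\mE[(\partial\log\pi)^2\mid X_+]}.
\]
Direct differentiation shows that
\[
\partial\log\pi=-\frac{a^T\xi}\omega+d^T\bar\beta\Big(\frac{\|\xi\|^2/\omega-p}{(1+c_L)\omega}-\frac n{c_L}\Big).
\]
The first term is odd in $\xi$ and the second is even, so they are orthogonal. Hence
\[
\mE[(\partial\log\pi)^2\mid X_+]\le\|a\|^2\,\mE\omega^{-1}+\frac{(n+2p/n)\|d\|^2}{c_L}.
\]
By Fatou's lemma,
\[
\liminf_{c_L\to\infty}\inf_f\mE_ZR(f)\ge\frac{\mE\|a\|^{-2}}{\mE\omega_\infty^{-1}},\qquad \omega_\infty=1+\chi_k^2/n .
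\]
Here $\|a\|^2\sim\mathrm{Beta}(3/2,k/2)$, so $\mE\|a\|^{-2}$ is finite.

Next, $\Omega_y^{-1}$ dominates the projector onto the orthogonal complement of the columns of $Z$. By (\ref{eq:oracle}), $\mE_ZR_{or}\le\mE\|a\|^{-2}$. Finally, let $\bar\omega=1+k/n$. Since $\omega_\infty\ge1$,
\[
\mE\omega_\infty^{-1}=\frac1{\bar\omega}+\mE\frac{(\omega_\infty-\bar\omega)^2}{\omega_\infty\bar\omega^2}\le\frac1{\bar\omega}\Big(1+\frac{2k}{n^2\bar\omega}\Big).
\]
So $1/\mE\omega_\infty^{-1}\ge\bar\omega-2k/n^2\ge1+(m-4)/n$.
\end{proof}

Consider matched models with independent samples and white noise, with $m/n\to\alpha\le(3-\sqrt5)/2$. In the limit, every predictor has worst case price at least $1+\alpha$, and the interpolator has price at most $1/(1-\alpha)$. The two differ by the factor $1/(1-\alpha^2)$, which is about $1.01$ at over-parametrization $10$.

\section{An exact connection between feature and sample correlations}

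Theorem \ref{thm:value} needs feature noise of large effective rank. No such condition is needed if the response is one coordinate of a randomly oriented Gaussian panel. In this section we leave (\ref{eq:model}) and consider
\begin{equation}\label{eq:panel}
[X_+\ \ \y_+]=\sum_{j=1}^{J}A_jG_jB_jO_j .
\end{equation}
The matrices $A_j\in\mR^{p\times p}$ and $B_j\in\mR^{(n+1)\times(n+1)}$ are deterministic and arbitrary. The $G_j$ are standard Gaussian, the $O_j$ are Haar orthogonal, and all of them are independent. Risks are averaged over the $G_j$ and the $O_j$.

With $J=1$ and $A_1=I$, the samples are iid Gaussian with an \emph{arbitrary} covariance matrix, written in a random basis. With $J=2$ and $B_1$ of rank $k$, one obtains a factor model in which the factors and the noise have their own serial correlations. The next lemma converts all correlation between features into random correlation between samples.

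\begin{lemma}[Exchanging correlations]\label{lem:swap}
Let $n\ge m$. Let $U_j$ be independent and uniformly distributed on the $p\times(n+1)$ matrices with orthonormal rows, and put
\[
\mathcal C=\sum_jA_jU_jB_j^TB_jU_j^TA_j^T .
\]
Then (\ref{eq:panel}) has the same law as $\mathcal C^{1/2}G'$, where $G'$ is standard Gaussian and independent of $\mathcal C$.
\end{lemma}

\begin{proof}
Consider one matrix $GBO$. Any $F\in\mR^{p\times(n+1)}$ can be written as $(FF^T)^{1/2}U_0$, where $U_0$ has orthonormal rows. The matrix $U=U_0O^T$ is uniformly distributed, so
\[
\mE e^{i\tr(F^TGBO)}=\mE e^{-\frac12\|FO^TB^T\|_F^2}=\mE e^{-\frac12\tr(FF^TUB^TBU^T)} .
\]
This is the characteristic function of $(UB^TBU^T)^{1/2}G'$. Apply this to each term. Given the $U_j$, the terms are independent with iid centered Gaussian columns, and their column covariances add up to $\mathcal C$.
\end{proof}

\begin{theorem}[Every covariance matrix]\label{thm:haar}
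Let $n\ge m+2$, and assume that (\ref{eq:panel}) has rank $p$ almost surely. Then every predictor $f$, even one that depends on the $A_j$ and $B_j$, satisfies
\[
R_{gls}\le\frac{n-1}{n-m-1}\,R(f).
\]
The constant cannot be improved. Moreover, with $\z$ as in (\ref{eq:transp}),
\[
\frac{\sqrt{n-m}\,(y_0-\x_0^T\beta_{gls})}{\|\z\|\sqrt{1+\|\beta_{gls}\|^2}}
\]
has exactly the Student distribution with $n-m$ degrees of freedom.
\end{theorem}

\begin{proof}
Use the representation in Lemma \ref{lem:swap}. The rank assumption gives $\mathcal C\succ0$ almost surely. Given $\mathcal C$, the $n+1$ columns are iid $\mathcal N(0,\mathcal C)$. Let $q=1/(\iota^T\mathcal C^{-1}\iota)$. As in (\ref{eq:oracle}), $R(f)\ge\mE q$.

The vector $b$ in (\ref{eq:transp}) is now the least squares estimate in a Gaussian regression with $n$ observations, $m$ regressors and noise variance $q$. The column $\y_+$ is a new observation from that regression. So, given $(\mathcal C,X,\y)$,
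\[
\eta\sim\mathcal N\big(0,\,q(1+\y^T(XX^T)^{-1}\y)\big),\qquad \|\z\|^2\sim q\chi^2_{n-m},
\]
and the two are independent. Since $\y^T(XX^T)^{-1}\y=\|\beta_{gls}\|^2$, the Student law follows.

The mean of an inverse Wishart matrix gives $\mE[\y^T(XX^T)^{-1}\y\mid\mathcal C]=m/(n-m-1)$. Therefore $R_{gls}=\frac{n-1}{n-m-1}\mE q$. Equality in the theorem holds for a panel of iid standard normals and $f=0$.
\end{proof}

In this setting the interpolator thus has exact prediction intervals, although all of its training residuals are zero.

\section{Numerical results}\label{sec:num}

We evaluate the bounds in the uncorrelated example of \cite[Section 5.2]{Stojnic}. There the factors and noises are white Gaussian, $\kappa=k/m=1/2$, $LL^T=(4n/k)I$, $\|\bar\beta\|=1$ and $\sigma^2=1/5$.

In this example, a rotation of $\bar\beta$ can be absorbed into $Z$ and a rotation of the features. So the risk of each ridge estimator is an affine function of $\|\bar\beta\|^2$. Every fixed unit vector $\bar\beta$ therefore gives the same risk as $\Sigma_\beta=I/k$. With this choice,
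\[
\frac{\Omega_X}{4n}=\frac{ZZ^T}k+\frac14I,\qquad \Omega_y=\frac{ZZ^T}k+\sigma^2I .
\]
The example has mismatch at most $5/4$, and it becomes matched when $\sigma^2=1/4$.

Table \ref{tab} compares the limiting price with our bounds. Its entries come from limiting formulas, not from simulations. The interpolator's risk is taken from \cite{Stojnic}. The oracle is optimally tuned ridge regression on $Z$ \cite{Dicker}, whose limiting risk is the positive root of $q=\sigma^2+\kappa q/(1+\kappa q)$.

\begin{table}[h]
\centering
\caption{Price of the GLS interpolator -- value in the example / bound over all models}\label{tab}
\medskip
\begin{tabular}{l||c|c|c|c}
\hline\hline
Over-parametrization $1/\alpha$ & $3$ & $5$ & $10$ & $\infty$\\ \hline
$\sigma^2=1/4$ (Theorem \ref{thm:value}) & $1.464/1.500$ & $1.235/1.250$ & $1.105/1.111$ & $1/1$\\
$\sigma^2=1/5$ (Corollary \ref{cor:mis}) & $1.494/1.720$ & $1.252/1.395$ & $1.115/1.205$ & $1.004/1.013$\\
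\hline\hline
\end{tabular}
\end{table}

The matched example is close to the worst case. The second row explains the observation in \cite{Stojnic}: the response is nearly matched, so at large over-parametrization little is left for ridge tuning, or for any other method, to gain.

Without near matching the observation can fail. When the over-parametrization and then the signal-to-noise ratio of the features tend to infinity, the interpolator's excess risk tends to $\kappa\sigma^2/(1-\kappa)$ \cite{Stojnic}. This is unbounded as $\kappa\uparrow1$, while the zero predictor has excess risk $1$.

\section{Conclusion}

We compared the minimum norm interpolator with all predictors in correlated factor regression models. It is exactly minimax relative to the factor oracle. For matched responses, the minimax price is the function (\ref{eq:Phi}) of the effective over-parametrization ratio alone. This function changes form at the ratio $(3+\sqrt5)/2$. Above that ratio, no configuration of factors, loadings or correlations is asymptotically worse than pure noise. At infinite over-parametrization, only the mismatch cost $(1+\rho)^2/(4\rho)$ remains.

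The results have three limitations. They concern total prediction risk, so they do not bound a ratio of excess risks when the oracle's excess risk is very small. The feature noise is Gaussian with a separable covariance. The bound of Corollary \ref{cor:mis} is shown to be sharp only for $\rho=1$ and for $r/m\to\infty$. Between these cases the interpolator is still minimax by Theorem \ref{thm:minimax}, but the value of $V(r,\rho)$ remains open.

\end{document}
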